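# Rates in the Donsker theorem for generalized empirical processes: the exact order for half-lines and nearly matching bounds for half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bounded Lipschitz distance between the $\mathbf P$-Brownian bridge and $\sum_i\beta_i(\delta_{Y_i}-\mathbf P)$. Here the $Y_i$ are i.i.d. with law $\mathbf P$, and $\boldsymbol\beta$ is an independent sequence of nonnegative summable random weights with unit $\ell_2$ norm. For half-lines and continuous $\mathbf P$, we determine this distance up to universal constants, whatever the law of the weights. For half-spaces of $\mathbb R^d$, $d\ge2$, and $\mathbf P$ uniform on the cube, it equals the expectation of $\max_i\beta_i+(\sum_i\beta_i^{2+2/d})^{1/2}$ up to logarithmic factors. Applications to unbalanced weights and to Poisson-Dirichlet processes are given.

**MSC subject classifications:** 60F17, 60G57, 62G30.

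**Keywords and phrases:** Empirical processes, random measures, strong approximation, lower bounds.

**Contents:** 1. Introduction. 2. Main results. 3. Some consequences of the main results. 4. Proofs.

## 1. Introduction

Varron (2014) showed that, under the uniform entropy condition, the Donsker theorem survives when the empirical weights are replaced by random weights whose $\ell_4$ norm is negligible against their $\ell_2$ norm. A bracketing version appears in Varron (2016). These results cover many discrete priors of Bayesian nonparametrics, but they are qualitative. We ask how far the conclusion can be strengthened: for given weights, how close to Gaussian is the process? We prove lower bounds for every law of the weights, together with couplings which attain them, up to constants on the line and up to logarithms in higher dimension.

Write
$$\mathbb S:=\big\{\boldsymbol b\in[0,\infty)^{\mathbb N}:\ \|\boldsymbol b\|_1<\infty,\ \|\boldsymbol b\|_2=1\big\}.$$
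Let $\boldsymbol\beta$ be a random element of $\mathbb S$. Let $(Y_i)_{i\geq1}$ be i.i.d. with law $\mathbf P$ on a measurable space $\mathfrak X$, and independent of $\boldsymbol\beta$. Given a countable Vapnik-Chervonenkis (VC) class $\mathcal F$ of measurable indicator functions, set
$$G(f):=\sum_{i\ge1}\beta_i\big(f(Y_i)-\mathbf P(f)\big),\qquad f\in\mathcal F,$$
and let $W$ be the $\mathbf P$-Brownian bridge indexed by $\mathcal F$. Half-lines $(-\infty,q]$ and closed half-spaces are always taken with rational coefficients, so that they form countable classes.

The distance in Varron (2014, Theorem 2) is
$$d_{BL}(G,W):=\sup_B\big|\mathbb E^*B(G)-\mathbb EB(W)\big|,$$
where $B$ ranges over the 1-Lipschitz maps from $(\ell^\infty(\mathcal F),\|\cdot\|_{\mathcal F})$ to $[-1,1]$. We also use the Kantorovich distance $d_K(G,W)$. It is the infimum of $\mathbb E\|G'-W'\|_{\mathcal F}$ over all couplings of the laws of $G$ and $W$ on $\mathbb R^{\mathcal F}$.

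The letters $c,C$ denote positive constants which may change from line to line and never depend on the weights. We write $x\asymp y$ for $cy\le x\le Cy$.

## 2. Main results

For $\boldsymbol b\in\mathbb S$, with decreasing rearrangement $(b_k^*)$, define
$$r_1(\boldsymbol b):=\max_{k:\,b_k^*>0}\ b_k^*\,\frac{\log\big(e/(b_k^*)^2\big)}{\log\big(e/(k(b_k^*)^2)\big)}.\tag{1}$$
Also define $\kappa(\boldsymbol b)\in(0,1]$ as the unique solution of
$$\sum_{i\ge1}b_i^2\exp(b_i/\kappa)=e,\tag{2}$$
and put $\varphi(u):=u\log(e/u)$, which is increasing on $(0,1]$.

**Theorem 1.** *Let $\mathcal F$ be the class of half-lines and let $\mathbf P$ be a continuous law on $\mathbb R$. For every law of $\boldsymbol\beta$,*
$$c\,\mathbb E\,r_1(\boldsymbol\beta)\le d_{BL}(G,W)\le d_K(G,W)\le C\,\mathbb E\,r_1(\boldsymbol\beta).$$
*The upper bound does not require continuity of $\mathbf P$. Moreover $r_1(\boldsymbol b)\asymp\varphi(\kappa(\boldsymbol b))$ on $\mathbb S$. All the constants are universal.*

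**Remark 2.1.** For $n$ equal weights, $r_1=n^{-1/2}\log(en)$, the rate of Komlós, Major and Tusnády (1975). In general $r_1$ lies between $\|\boldsymbol b\|_\infty$ and $C\varphi(\|\boldsymbol b\|_\infty)$, and (1) says how much of the logarithm is present. The lower bound comes from one test function which works for all $\boldsymbol b$. This is why randomizing the weights produces no cancellation.

Our second result concerns classes with dual shatter exponent $d>1$, meaning that for some $A$
$$\#\big\{(f_1(y),\dots,f_m(y)):y\in\mathfrak X\big\}\le Am^d\quad\text{for all }m\ge1,\ f_1,\dots,f_m\in\mathcal F.\tag{3}$$
Every VC class satisfies (3) for some $A$ and $d$, and the half-spaces of $\mathbb R^d$ satisfy it with exponent $d$. Set
$$r_d(\boldsymbol b):=\|\boldsymbol b\|_\infty+\Big(\sum_{i\ge1}b_i^{2+2/d}\Big)^{1/2},\qquad \bar r:=\mathbb E\,r_d(\boldsymbol\beta)\in(0,2].$$

**Theorem 2.** *The following hold for every law of $\boldsymbol\beta$.*

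1. *If $\mathcal F$ is the class of half-spaces of $\mathbb R^d$, $d\ge2$, and $\mathbf P$ is uniform on $[0,1]^d$, then, with $c=c(d)$,*
$$d_{BL}(G,W)\ge c\,\bar r\,\big(\log(2e/\bar r)\big)^{-1/(2d)}.$$
2. *If $\mathcal F$ satisfies (3) with $d>1$ and $\mathbf P$ is arbitrary, then, with $C=C(A,d)$,*
$$d_{BL}(G,W)\le d_K(G,W)\le C\,\bar r\log(2e/\bar r).$$

We do not determine the exact logarithmic factor in Theorem 2.

**Remark 2.2.** The closest earlier results, and the ideas borrowed from them, are as follows.

1. For equal weights, rates $n^{-1/(2d)}$ up to logarithms are classical for regular classes under smooth laws (Massart (1989), Rio (1994)). Beck (1985) proved a lower bound of that order for balls, and our Lemma 4.5 is a Fourier estimate in the tradition of his discrepancy method. The preprint *The positivity barrier* (2026) derives lower bounds from the positivity of the empirical measure. Here positivity only gives $G\ge-\|\boldsymbol\beta\|_1\mathbf P$, and $\|\boldsymbol\beta\|_1$ can be arbitrarily large.

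2. For unequal weights, Horváth, Kokoszka and Steinebach (2000) obtained the rate $n^{-1/2}\log n$ for the bootstrap with i.i.d. multipliers having exponential moments. The quantity $1/\kappa$ is an analogue of the parameter in the upper bound of Sakhanenko (1984) for partial sums of independent variables. We know of no earlier matching upper and lower bounds for arbitrary weights, nor of an earlier appearance of the $\ell_{2+2/d}$ norm in this problem.

3. Our coupling is the dyadic scheme of Komlós, Major and Tusnády, in the Haar form of Rio (1994) and Koltchinskii (1994); see also Cattaneo and Yu (2024). The new feature is that each weight leaves the scheme at its own depth. On the line, the lower bound uses short increments, in the manner of Erdős and Rényi (1970).

In §3 we draw three consequences. The first shows that the theorems cannot be obtained by grouping comparable weights and coupling each group separately. Theorems 1 and 2 are proved in §4.

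## 3. Some consequences of the main results

In this section $\mathbf P$ is continuous in the case of half-lines, and uniform on the cube in the case of half-spaces.

### 3.1. Small weights can hide large ones

Take $k$ weights equal to $a$, with $ka^2<1$, and complete them with $N$ equal weights to get $\boldsymbol b\in\mathbb S$. As $N\to\infty$,
$$r_1(\boldsymbol b)\to a\,\frac{\log(e/a^2)}{\log(e/(ka^2))},\qquad r_d(\boldsymbol b)\to a+k^{1/2}a^{1+1/d},\qquad\|\boldsymbol b\|_4^4\to ka^4.\tag{4}$$

Choose $a=1/k$. The large weights contribute $k^{-1/2}$ times an ordinary empirical process of size $k$. By Theorems 1 and 2, the best coupling of this part with its own Gaussian analogue costs $k^{-1}\log k$ for half-lines, and $k^{-3/4}$ up to logarithms for half-planes.

Yet, by (4), for large $N$ the whole process is at distance of order $k^{-1}$ from $W$ for half-lines, and $k^{-1}$ up to logarithms for half-planes. Adding the small weights removes the logarithm in the first case and changes the exponent in the second.

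### 3.2. What the $\ell_4$ norm controls

The assumption of Varron (2014) bears on $\|\boldsymbol\beta\|_4$. The next result gives the range of rates compatible with that norm.

**Corollary 1.** *Let $\boldsymbol b\in\mathbb S$, $\varepsilon:=\|\boldsymbol b\|_4$ and $d\ge2$. Then*
$$c\,\varepsilon^2\log(e/\varepsilon)\le r_1(\boldsymbol b)\le C\varepsilon,\qquad \varepsilon^{2d/(2d-1)}\le r_d(\boldsymbol b)\le2\varepsilon^{2/d}.$$
*Each of the four bounds is attained, up to constants, along a sequence with $\varepsilon\to0$. Equal weights attain the lower bound on $r_1$ and the upper bound on $r_d$.*

For a given $\ell_4$ norm, equal weights are thus the best possible on the line and, up to logarithms, the worst possible for half-spaces.

*Proof.* The fraction in (1) is at most $1+\log k$, and $b_k^*\le\varepsilon k^{-1/4}$, so $r_1\le C\varepsilon$. By (2),
$$\|\boldsymbol b\|_4^4\le2e\,\kappa(\boldsymbol b)^2,\tag{5}$$
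which gives the lower bound on $r_1$. Jensen's inequality gives $\sum_i b_i^{2+2/d}\le\varepsilon^{4/d}$, and $\|\boldsymbol b\|_\infty\le\varepsilon\le\varepsilon^{2/d}$. Finally,
$$\varepsilon^4\le\|\boldsymbol b\|_\infty^{2-2/d}\sum_ib_i^{2+2/d}\le r_d^{\,4-2/d}.$$
The claim on equal weights is immediate. For the other two bounds, take $k=1$ and $k=\lceil a^{-2/d}\rceil$ in (4). ∎

### 3.3. Poisson-Dirichlet processes

Let $\boldsymbol p$ be the weights of a Poisson-Dirichlet process with discount $\alpha$ and concentration $\theta$, and let $\boldsymbol\beta:=\boldsymbol p/\|\boldsymbol p\|_2$. Varron (2014, Corollary 4) proves that $G$ converges to $W$ when $\theta\to\infty$ and $\alpha$ stays away from 1.

**Corollary 2.** *Put $m:=1+(1-\alpha)\theta$. For half-lines and continuous $\mathbf P$, uniformly in $0\le\alpha<1$ and $\theta\ge1$,*
$$d_{BL}(G,W)\asymp m^{-1/2}\log(em).$$
*In particular, convergence holds if and only if $(1-\alpha)\theta\to\infty$.*

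*Proof.* By Pitman and Yor (1997, Proposition 21), or the gamma representation when $\alpha=0$, the weights are proportional to the points $(s_i)$ of a process which, given $M$, is Poisson with intensity $Ms^{-1-\alpha}e^{-s}ds$. Here
$$M=\theta V/\Gamma(1-\alpha)\asymp(1-\alpha)\theta V,$$
where $V$ is a gamma variable with mean 1 and shape $\theta/\alpha\geq1$, and $V=1$ if $\alpha=0$. We claim that
$$\mathbb E\big(\varphi(\kappa(\boldsymbol\beta))\mid M\big)\asymp\varphi\big((1+M)^{-1/2}\big).\tag{6}$$

Let $M\ge1$. By Chebyshev's inequality, with probability at least $1-C/M$ we have $\sum s_i^2\ge M/2$ and $\sum s_i^3e^{s_i/4}\le CM$. On that event $\sum s_i^2e^{cs_i}\le e\sum s_i^2$, so that $\kappa\le CM^{-1/2}$. Since $\varphi\le1$, the upper bound in (6) follows. With probability at least $c$, there are at least $cM$ points in $[1,2]$ and $\sum s_i^2\le CM$. Then (5) gives $\kappa\ge cM^{-1/2}$.

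Let $M<1$. Only the lower bound needs proof. Choose $x$ such that $(x,\infty)$ has intensity 1. Then $x\le1$, and integrating over $[x,2x]$ shows that $Mx^{-\alpha}\le C$. With probability $1/e$ exactly one point exceeds $x$. The sum of the squares of the points below $x$ is independent of this event and has mean at most $Mx^{2-\alpha}\le Cx^2$. Hence $\|\boldsymbol\beta\|_\infty\ge c$ with probability at least $c$, and (5) completes the proof of (6).

Now integrate (6), using $\mathbb P(V\le2)\ge1/2$ and $\mathbb EV^{-1/2}\le C$, and apply Theorem 1. ∎

## 4. Proofs

### Preliminaries

The couplings of two laws on $\mathbb R^{\mathcal F}$ form a weakly compact set. By lower semicontinuity, $d_K$ is therefore the supremum of the corresponding distances over finite subclasses. Kantorovich duality on these subclasses shows that an upper bound on $d_K$ for deterministic weights can be integrated against the law of $\boldsymbol\beta$.

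Any coupling can be realized on the product of the original probability space with $[0,1]$. This extension preserves outer expectations, and $W$ is tight and Borel. Hence $d_{BL}\le d_K$. From now on $\boldsymbol\beta=\boldsymbol b$ is deterministic, except when we integrate in $\boldsymbol\beta$.

A VC class has $L^2(Q)$ covering numbers at most $(C/\epsilon)^C$ for $\epsilon\le1$, uniformly in $Q$. Symmetrization and Dudley's bound, applied with $Q=\sum b_i^2\delta_{Y_i}$, give
$$\mathbb E\|G\|_{\mathcal F}^4+\mathbb E\|W\|_{\mathcal F}^4\le C,\tag{7}$$
with $C$ depending only on the VC dimension (see Van der Vaart and Wellner (1996, Chapters 2.2, 2.3 and 2.6)). Under (3) that dimension is bounded in terms of $A$ and $d$, because shattering $2^m$ points forces $2^m\le Am^d$.

We use Bernstein's inequality in Euclidean space (Pinelis (1994)). If independent centered vectors have norms at most $u$ and total second moment at most $v^2$, then the norm of their sum exceeds $C(v\sqrt x+ux)$ with probability at most $2e^{-x}$.

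Given a parameter $L\ge1$, we say that $X\le Cy$ holds *with high probability* (w.h.p.) if, for each fixed $q$, the constant $C$ can be chosen so that the bound fails with probability at most $e^{-qL}$. This property is stable under union bounds over $e^{CL}$ events.

**Lemma 4.1.** *Let $S=\sum_ia_i\epsilon_i$, with $\boldsymbol a\in\ell_1$ and independent Rademacher signs $\epsilon_i$. Let $s>0$, and put*
$$\tau:=\|\boldsymbol a\|_4^2/s,\qquad\delta:=\big|\|\boldsymbol a\|_2^2-s^2\big|/s.$$
*Under the quantile coupling of $S$ with a standard normal variable $Z$,*
$$\mathbb E\exp\big(t(S-sZ)\big)\le\exp\big(Ct^2(\tau^2+\delta^2)\big)\quad\text{whenever }|t|\tau\le c.$$

*Proof.* We use the following case of Fang and Koike (2023, Corollary 2.1), which builds on Bonis (2020). Let $(X,X')$ be exchangeable, with all moments finite. Suppose that $D:=X'-X$ satisfies $\mathbb E(D\mid\mathcal G)=-\lambda X$ for some $\lambda>0$ and $\mathcal G\supset\sigma(X)$. Then the $q$-Wasserstein distance from $X$ to $Z$ is at most
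$$C\sqrt q\,\big\|(2\lambda)^{-1}\mathbb E(D^2\mid\mathcal G)-1\big\|_{L^q}+Cq\,\big\|\lambda^{-1}\mathbb E(D^4\mid\mathcal G)\big\|_{L^q}^{1/2}.$$

If $\boldsymbol a$ has $N$ terms, take $X=S/s$, let $\mathcal G$ be generated by the signs, and flip a uniformly chosen sign. Then $\lambda=2/N$, and the two variables inside the norms equal $\|\boldsymbol a\|_2^2/s^2-1$ and $8\|\boldsymbol a\|_4^4/s^4$. Infinite sequences follow by truncation. The quantile coupling is optimal for every $q$, so
$$\|S-sZ\|_{L^q}\le C(q\tau+\sqrt q\,\delta),\qquad q\ge2.$$
Since $S-sZ$ is centered, expanding the exponential bounds its expectation by $Ct^2\tau^2+\exp(Ct^2\delta^2)$ when $|t|\tau\le c$. ∎

### The coupling

Let $\mathbf P$ be uniform on $[0,1)$, and let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Put $c_I(f):=|I|^{-1}\int fh_I$, so that $|c_I(f)|\le1$ for indicators. The conditional expectation of $f$ given $\mathcal D_j$ is
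$$E_jf=\mathbf P(f)+\sum_{l<j}\sum_{I\in\mathcal D_l}c_I(f)h_I.$$

Choose numbers $\ell_i\ge\ell_0>0$, $i\ge1$. Let $j_i$ and $J$ be the least nonnegative integers with $2^{-j_i}\le\ell_i$ and $2^{-J}\le\ell_0$. Thus $j_i\le J$, and $j<j_i$ means $2^{-j}>\ell_i$. For $j<J$ and $I\in\mathcal D_j$, set
$$S_I:=\sum_{i:\,j_i>j}b_ih_I(Y_i).$$

Attach an independent auxiliary uniform variable to each $I$. Let $\mathcal G_j$ be generated by the first $j$ binary digits of all the $Y_i$ and by the auxiliary variables of levels less than $j$. Given $\mathcal G_j$, the $S_I$, $I\in\mathcal D_j$, are independent Rademacher sums. Let $Z_I$ be the standard normal variable obtained from $S_I$ by the randomized conditional quantile transform.

The $Z_I$ are i.i.d. We complete them with independent standard normal variables at levels $j\ge J$. Then
$$W(f):=\sum_Ic_I(f)|I|^{1/2}Z_I$$
is a $\mathbf P$-Brownian bridge. With $e_I:=S_I-|I|^{1/2}Z_I$, we have $G-W=R_1+R_2-R_3$, where
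$$R_1(f):=\sum_ib_i(f-E_{j_i}f)(Y_i),\qquad R_2(f):=\sum_{j<J}\sum_{I\in\mathcal D_j}c_I(f)e_I,\qquad R_3(f):=W(f-E_Jf).$$

For $I\in\mathcal D_j$, the parameters of Lemma 4.1 with $s=|I|^{1/2}$ are $\mathcal G_j$-measurable. They satisfy
$$\tau_I^2=2^j\sum_{i:\,j_i>j}b_i^4\mathbb 1_I(Y_i),\qquad\delta_I\le|\xi_I|+m_j,$$
where
$$\xi_I:=2^{j/2}\sum_{i:\,j_i>j}b_i^2\big(\mathbb 1_I(Y_i)-|I|\big),\qquad m_j:=2^{-j/2}\sum_{i:\,j_i\le j}b_i^2.$$
Below, sums and maxima over $I$ run over the levels $j<J$.

**Lemma 4.2.** *For an indicator $f$ and $u,v,x>0$,*
$$\mathbb P\Big(|R_2(f)|>C(v\sqrt x+ux),\ \max_I\tau_I\le u,\ \sum_Ic_I(f)^2(\tau_I^2+\delta_I^2)\le v^2\Big)\le2e^{-x}.$$

*Proof.* Let $|t|\le c/u$. Applying Lemma 4.1 conditionally, level by level, gives
$$\mathbb E\exp\Big(t\sum_Ic_I(f)e_I\mathbb 1_{\{\tau_I\le u\}}-Ct^2\sum_Ic_I(f)^2(\tau_I^2+\delta_I^2)\Big)\le1.$$
Use Markov's inequality with $t=\pm\min(\sqrt x/v,c/u)$. ∎

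### Proof of Theorem 1

By the quantile transformation we may take $\mathbf P$ uniform, and we write $z(t)$ for $z(\mathbb 1_{[0,t]})$. If the original law is continuous, the rational half-lines correspond to a dense set of values of $t$. By right continuity, restricting to that set does not change the suprema below.

**Step 1: Upper bound in terms of $\kappa$**

**Proposition 4.1.** *There is a coupling with $\big(\mathbb E\sup_t|G(t)-W(t)|^2\big)^{1/2}\le C\varphi(\kappa(\boldsymbol b))$.*

*Proof.* Put $\kappa:=\kappa(\boldsymbol b)$, $L:=\log(e/\kappa)$ and $x_i:=b_i/\kappa$. Use the coupling above with
$$\ell_0:=L\kappa^2,\qquad\ell_i:=L\kappa^2\max(1,x_i)^4.$$
Then $J\le CL$, and
$$2^jb_i^4\le\kappa^2/L\quad\text{for }j<j_i.\tag{8}$$
By (5), (8) and Bernstein's inequality, $\max_I\tau_I\le C\kappa$ w.h.p.

Fix $f=\mathbb 1_{[0,t]}$ with $t\in[0,1)$ a multiple of $2^{-J}$. Then $R_3(f)=0$. At level $j$, only the interval $I_j$ containing $t$ can have $c_I(f)\neq0$.

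For a unit vector $w\in\mathbb R^J$, we have
$$\sum_{j<J}w_j\xi_{I_j}=\sum_ib_i^2\big(g_i(Y_i)-\mathbf P(g_i)\big),\qquad g_i:=\sum_{j<j_i}w_j2^{j/2}\mathbb 1_{I_j}.$$
By (8), $b_i^2\|g_i\|_\infty\le C\kappa/\sqrt L$. Also
$$\mathbf P(g_i^2)\le\sum_{j,l}|w_jw_l|2^{-|j-l|/2}\le C.$$
By (5) and Bernstein's inequality, the sum is at most $C\kappa\sqrt L$ w.h.p. A $1/2$-net of the unit sphere with at most $5^J$ points then gives $\sum_j\xi_{I_j}^2\le CL\kappa^2$ w.h.p.

If $j_i\le j<J$, then $x_i^4\ge2^{-j}/\ell_0$. Since $\sum_ib_i^2x_i^4\le C$ by (2), we get $m_j\le C\ell_02^{j/2}$, and therefore $\sum_{j<J}m_j^2\le C\ell_0$. Lemma 4.2, with $u=C\kappa$ and $v=C\kappa\sqrt L$, now gives $|R_2(f)|\le C\kappa L$ w.h.p.

The function $f-E_{j_i}f$ is centered, bounded by 1, and vanishes a.e. outside an interval of length at most $\ell_i$. Hence, by (2),
$$\log\mathbb E\exp\Big(\pm\frac{R_1(f)}{2\kappa}\Big)\le\sum_i\ell_ix_i^2e^{x_i/2}=L\sum_ib_i^2\max(1,x_i)^4e^{x_i/2}\le CL.$$
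So $|R_1(f)|\le C\kappa L$ w.h.p.

It remains to control the oscillations on each $I\in\mathcal D_J$. Let $s$ be its left endpoint. Symmetrization and Lévy's inequality give
$$\mathbb E\exp\Big(\sup_{t\in I}\frac{|G(t)-G(s)|}{2\kappa}\Big)\le4\exp\Big(|I|\sum_i(\cosh x_i-1)\Big)\le4e^{eL}.$$
The oscillation of $W$ on $I$ is at most $C(2^{-J}L)^{1/2}\le C\kappa L$ w.h.p.

A union bound yields $\sup_t|G(t)-W(t)|\le C\kappa L$ outside an event of probability at most $\kappa^4$. On that event we use (7) and the Cauchy-Schwarz inequality. ∎

**Lemma 4.3.** *We have $\varphi(\kappa(\boldsymbol b))\le20\,r_1(\boldsymbol b)$.*

*Proof.* We may assume that $\boldsymbol b$ is nonincreasing and that $r:=r_1(\boldsymbol b)\le1$. Put $u:=r/\log(e/r)$. Since $b_k^2\le b_1\le r$, definition (1) gives
$$kb_k^2\le\exp(1-b_k/u).$$
For $l\ge0$, consider the indices with $2^{l-1}<b_i/(10u)\le2^l$. If $k$ is the last of them, their squared weights add up to at most $4kb_k^2\le4e\exp(-5\cdot2^l)$. Therefore
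$$\sum_ib_i^2e^{b_i/(10u)}\le e^{1/2}+4e\sum_{l\ge0}\exp(-4\cdot2^l)<e.$$
Thus $\kappa\le10u$. As $u\ge r^2$, we obtain $\varphi(\kappa)\le10\varphi(u)\le20r$. ∎

The upper bound of Theorem 1 follows.

**Step 2: Lower bound**

Put $\omega(h):=\sqrt{h\log(e/h)}$ and
$$\Lambda_K(z):=\sup_{s<t}\big(z(t)-z(s)-K\omega(t-s)\big)_+.$$
This functional is 2-Lipschitz. By Lévy's modulus of continuity and Fernique's theorem,
$$\mathbb P(\Lambda_K(W)>0)\le Ce^{-cK^2}.\tag{9}$$

**Lemma 4.4.** *If $K$ exceeds a universal constant, then for every $\boldsymbol b\in\mathbb S$,*
$$\mathbb P\big(\Lambda_K(G)\ge r_1(\boldsymbol b)/(4K)\big)\ge1/2.$$

*Proof.* Assume that $\boldsymbol b$ is nonincreasing, and let $k$ attain the maximum in (1). Set
$$a:=b_k,\qquad L:=\log(e/a^2),\qquad\lambda:=\log\big(e/(ka^2)\big)\ge1,\qquad m:=\lfloor L/(K\lambda)\rfloor,$$
so that $r_1=aL/\lambda$. The jump at $Y_1$ gives $\Lambda_K(G)\ge b_1\geq a$ almost surely. This settles the case $m=0$.

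Suppose $m\ge1$. Then $L\ge K$, $m\ge L/(2K\lambda)$ and $k=e^{L-\lambda}\ge m$. Divide $[0,1)$ into
$$N:=\lceil K^3L/(ma)^2\rceil$$
equal cells. For large $K$ we have $e^{L/2}\le N\le e^{2L-1}$, and consequently
$$K\omega(1/N)\le ma\sqrt{2/K}.\tag{10}$$

The mean number $\mu:=k/N$ of the points $Y_1,\dots,Y_k$ in a cell satisfies $\mu\le m$ and
$$\frac m\mu\le\frac{2K^3L}{m\,ka^2}\le4K^4\lambda e^{\lambda-1}\le K^4e^{2\lambda}.$$
A given cell thus contains at least $m$ of these points with probability at least
$$\binom km N^{-m}(1-1/N)^k\ge(\mu/m)^me^{-2\mu}\ge\exp\Big(-L\,\frac{4\log K+4}{K}\Big)\ge e^{-L/4}.$$
Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). So the probability that no such cell exists is at most $\exp(-Ne^{-L/4})\le1/4$.

Condition on $Y_1,\dots,Y_k$, and let $I$ be the first such cell. Then
$$G(\mathbb 1_I)\ge ma-\frac{\sqrt k}N+\sum_{i>k}b_i\big(\mathbb 1_I(Y_i)-1/N\big).$$
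Here $\sqrt k/N\le1/(aN)\le ma/K^3$. The last sum is conditionally centered, with variance at most $1/N\le(ma)^2/K^3$. It is therefore at least $-ma/4$ with conditional probability at least $1-16/K^3$. Together with (10), this shows that
$$\Lambda_K(G)\ge ma/2\ge r_1/(4K)$$
with probability at least $1/2$. ∎

The probability in (9) is a constant, whereas $r_1$ can be arbitrarily small. We overcome this by using the upper bound. Let $B:=\min(\Lambda_K,1)$ and $\mathcal E:=\{\Lambda_K(W)>0\}$, and note that $r_1\le2$. Under the coupling of Proposition 4.1, Lemmas 4.3 and 4.4 give
$$\begin{aligned}\mathbb EB(G)-\mathbb EB(W)&\ge\mathbb E\big(B(G)\mathbb 1_{\mathcal E^c}\big)-2\,\mathbb E\big(\|G-W\|_{\mathcal F}\mathbb 1_{\mathcal E}\big)\\&\ge r_1(\boldsymbol b)\Big(\frac{1/2-\mathbb P(\mathcal E)}{4K}-C\,\mathbb P(\mathcal E)^{1/2}\Big).\end{aligned}$$
By (9), the last factor is a positive constant once $K$ is fixed large enough. Since $B$ does not depend on $\boldsymbol b$, we can integrate in $\boldsymbol\beta$, which proves the lower bound.

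For deterministic weights, this lower bound and Proposition 4.1 give $r_1\le C\varphi(\kappa)$. Lemma 4.3 is the reverse inequality. ∎

### Proof of Theorem 2

Write $\gamma:=\|\boldsymbol b\|_\infty$, $\sigma^2:=\sum_ib_i^{2+2/d}$ and $r:=\gamma+\sigma$.

**Step 1: Lower bound**

Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. Let $\mathcal Q_j$ be the set of dyadic subcubes of $[0,1]^d$ of side $2^{-j}$, and let $\psi_Q$ be $\psi$ rescaled to $Q$. Let $\mathcal M$ be the space of finite signed measures on $[0,1]^d$ with total mass zero.

**Lemma 4.5.** *For the class $\mathcal F$ of half-spaces and $\mu\in\mathcal M$,*
$$\sum_{j\ge0}2^{-j}\sum_{Q\in\mathcal Q_j}\mu(\psi_Q)^2\le C\|\mu\|_{\mathcal F}^2.$$

*Proof.* For a unit vector $\theta$, the function $t\mapsto\mu\{y:\langle y,\theta\rangle\le t\}$ is bounded by $\|\mu\|_{\mathcal F}$ and vanishes for $|t|>\sqrt d$. Its Fourier transform at $u$ has modulus $|\hat\mu(u\theta)|/|u|$. Plancherel's identity and polar coordinates give
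$$\int|\hat\mu(\xi)|^2|\xi|^{-d-1}d\xi\le C\|\mu\|_{\mathcal F}^2.$$
Write $|g|_u^2:=\int|\hat g(\xi)|^2|\xi|^{2u}d\xi$ and $s:=(d+1)/2$. Then $|\mu(g)|\le C\|\mu\|_{\mathcal F}|g|_s$ for smooth compactly supported $g$.

Given finitely many numbers $w_Q$, put
$$g_j:=2^{-j/2}\sum_{Q\in\mathcal Q_j}w_Q\psi_Q,\qquad a_j^2:=\sum_{Q\in\mathcal Q_j}w_Q^2.$$
The supports at a given level are disjoint, so $|g_j|_u\le C_u2^{j(u-s)}a_j$ for integers $u\ge0$. Hölder's inequality extends this to real $u\ge0$. For $j\le l$, the inner product of $g_j$ and $g_l$ associated with $|\cdot|_s$ is thus bounded in modulus by
$$|g_j|_{s+1}|g_l|_{s-1}\le C2^{j-l}a_ja_l.$$
Hence $|\sum_jg_j|_s^2\le C\sum_Qw_Q^2$, and the lemma follows by duality. ∎

The map $\mu\mapsto(2^{-j/2}\mu(\psi_Q))_{j,Q}\in\ell_2$ therefore extends continuously to the closure $\overline{\mathcal M}$ of $\mathcal M$ in $\ell^\infty(\mathcal F)$. The classical Donsker theorem, with the portmanteau and continuous mapping theorems, shows that $W\in\overline{\mathcal M}$ almost surely. It also shows that $W(\psi_Q)$ is centered normal with variance at most the volume $|Q|$.

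For $t\ge1$, define on $\overline{\mathcal M}$
$$T(z):=\Big(\sum_{j\ge0}2^{-j}\sum_{Q\in\mathcal Q_j}\big(z(\psi_Q)-t|Q|^{1/2}\big)_+^2\Big)^{1/2}.$$
By Lemma 4.5, $\min(T,1)$ is $C$-Lipschitz, so it extends to a $C$-Lipschitz map $B:\ell^\infty(\mathcal F)\to[0,1]$. With $Z$ standard normal,
$$\mathbb EB(W)\le\big(2\,\mathbb E(Z-t)_+^2\big)^{1/2}\le e^{-t^2/4}.\tag{11}$$

For $b_i>0$, let $n_i\ge1$ be the least integer with $2^{-n_id/2}\le b_i/(8t)$, and let $Q_i\in\mathcal Q_{n_i}$ contain $Y_i$. Let $\mathcal E_i$ be the event that the following three conditions hold:

- $\psi_{Q_i}(Y_i)=1$;
- no $l\ne i$ with $n_l=n_i$ has $Y_l\in Q_i$;
- $\sum_{l\ne i}b_l\big(\psi_{Q_i}(Y_l)-\mathbf P(\psi_{Q_i})\big)\ge-b_i/4$.

The first has probability at least $2^{-d}$. Given $Y_i$, the second fails with probability at most $\sum_lb_l^2/64=1/64$. By Chebyshev's inequality, the third fails with conditional probability at most $16|Q_i|/b_i^2\le1/4$. Hence $\mathbb P(\mathcal E_i)\ge2^{-d-1}$.

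On $\mathcal E_i$,
$$G(\psi_{Q_i})-t|Q_i|^{1/2}\ge b_i\big(1-\tfrac1{64}-\tfrac14-\tfrac18\big)\ge b_i/2.$$
The cubes $Q_i$ for which $\mathcal E_i$ occurs are distinct, and $2^{-n_i}\ge c(b_i/t)^{2/d}$. Therefore
$$T(G)^2\ge c\,t^{-2/d}\sigma^2X,\qquad X:=\sigma^{-2}\sum_ib_i^{2+2/d}\mathbb 1_{\mathcal E_i}\in[0,1].$$
Since $\sqrt X\ge X$ and $\sigma\le1$, we obtain
$$\mathbb EB(G)\ge c\,t^{-1/d}\sigma.\tag{12}$$

To account for $\gamma$, consider the 2-Lipschitz functional
$$z\mapsto\lim_{\eta\to0}\ \sup\big\{|z(f)-z(g)|:\ f,g\in\mathcal F,\ \mathbf P(|f-g|)\le\eta\big\}.$$
It vanishes at $W$. Thin slabs around the heaviest atom show that it is at least $\gamma$ at $G$. Truncating it at 1 gives $d_{BL}(G,W)\ge\mathbb E\|\boldsymbol\beta\|_\infty/2$ for random weights.

Integrate (12) in $\boldsymbol\beta$ and combine it with (11) and the last inequality. This gives
$$C\,d_{BL}(G,W)\ge c\,t^{-1/d}\,\bar r-e^{-t^2/4}.$$
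Taking $t^2$ equal to a large multiple of $\log(2e/\bar r)$ proves point 1.

**Step 2: Reduction of the upper bound to the unit interval**

Assume (3). By the preliminaries we may take $\mathcal F$ finite. The laws of $G$ and $W$ then depend continuously, for $d_K$, on the masses of the finitely many cells that $\mathcal F$ generates. We may thus assume that $\mathbf P$ is uniform on a list of $2^N$ points, with repetitions allowed.

We use the matching theorem of Chazelle and Welzl (1989), in the form given in Matoušek (1999, Section 5.4). Under (3) with $d>1$, any list of $n$ points, $n$ even, has a perfect matching in which each $f\in\mathcal F$ separates at most $C(A,d)\,n^{1-1/d}$ pairs.

Match the $2^N$ points, keep one point of each pair, and repeat. This produces a binary tree whose nodes are labelled by points. Identify its nodes at depth $j$ with $\mathcal D_j$. Let $f_j$ be the function which, on $I\in\mathcal D_j$, equals the value of $f$ at the label of $I$. We identify $f$ with $f_N$, which changes neither the law of $G$ nor that of $W$.

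The matching bound gives $\mathbf P(|f_j-f_{j-1}|)\le C2^{-j/d}$. Since $f$ and $f_j$ are indicators, summing over levels gives $\mathbf P((f-f_j)^2)\le C2^{-j/d}$. As $E_j$ is an orthogonal projection, for all $j\geq0$,
$$\mathbf P\big((f-E_jf)^2\big)\le C2^{-j/d},\qquad\sum_{I\in\mathcal D_j}c_I(f)^2\le C2^{j(1-1/d)}.\tag{13}$$

**Step 3: Upper bound**

Put $L:=\log(e/\gamma)$, and use the coupling with
$$\ell_0:=\gamma^{2d},\qquad\ell_i:=\max(Lb_i^2,\gamma^{2d}).$$
Then $J\le CL$, we have $2^jb_i^2\le1/L$ for $j<j_i$, and
$$\sum_ib_i^22^{-j_i/d}\le L^{1/d}\sigma^2+\gamma^2\le Lr^2.\tag{14}$$
The independent summands of $\tau_I^2$ are at most $\gamma^2/L$, and $\mathbb E\tau_I^2\le\gamma^2$. Hence $\max_I\tau_I\le C\gamma$ w.h.p.

Fix $f\in\mathcal F$ and write $c_I=c_I(f)$. By (13), (14) and Bernstein's inequality, $|R_1(f)|\le CrL$ w.h.p. The same bound holds for $R_3(f)$, which is normal with variance at most $C\gamma^2$.

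For $R_2(f)$, introduce the independent vectors
$$V_i:=\big(c_I2^{j/2}b_i^2\mathbb 1_I(Y_i)\mathbb 1_{\{j<j_i\}}\big)_{j<J,\ I\in\mathcal D_j}.$$
Their Euclidean norms satisfy $|V_i|^2\le2\gamma^2/L$. By (13), (14) and $d>1$,
$$\sum_i\mathbb E|V_i|^2\le C\sum_{i:\,j_i\ge1}b_i^42^{j_i(1-1/d)}\le\frac CL\sum_ib_i^22^{-j_i/d}\le Cr^2.$$
Bernstein's inequality now gives, w.h.p.,
$$\sum_Ic_I^2\tau_I^2=\sum_i|V_i|^2\le Cr^2,\qquad\sum_Ic_I^2\xi_I^2=\Big|\sum_i(V_i-\mathbb EV_i)\Big|^2\le CLr^2.$$
Moreover, since $\sum_ib_i^2=1$,
$$\sum_{j<J}m_j^2\sum_{I\in\mathcal D_j}c_I^2\le C\sum_j2^{-j/d}\sum_{i:\,j_i\le j}b_i^2\le CLr^2.$$
Lemma 4.2, with $u=C\gamma$ and $v=Cr\sqrt L$, yields $|R_2(f)|\le CrL$ w.h.p.

Let $\mathcal N\subset\mathcal F$ be a $\gamma$-net in $L^2(\mathbf P)$ with at most $e^{CL}$ elements. A union bound and (7) give
$$\mathbb E\|G-W\|_{\mathcal N}\le CrL.$$

It remains to handle $\mathcal H:=\{f-g:\ f,g\in\mathcal F,\ \mathbf P((f-g)^2)\le\gamma^2\}$. Dudley's bound gives $\mathbb E\|W\|_{\mathcal H}\le C\gamma\sqrt L$. With independent Rademacher signs $\epsilon_i$, put
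$$H:=\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\epsilon_ib_ih(Y_i)\Big|,\qquad\Theta^2:=\sup_{h\in\mathcal H}\sum_ib_i^2h(Y_i)^2\le1.$$
As $h^2=|h|$ on $\mathcal H$, symmetrization and contraction give $\mathbb E\Theta^2\le\gamma^2+C\gamma H$. Dudley's bound, applied conditionally on the sample, gives
$$H\le C\,\mathbb E\Big(\Theta\sqrt{\log(e/\Theta)}\Big)\le C\sqrt L\,(\gamma+\mathbb E\Theta)\le C\sqrt L\big(\gamma+\sqrt{\gamma H}\big).$$
Thus $\mathbb E\|G\|_{\mathcal H}\le2H\le C\gamma L$, and so $d_K(G,W)\le CrL$.

Finally $r\le2\gamma^{1/d}$, so that $L\le d\log(2e/r)$. Integrating in $\boldsymbol\beta$ and using the concavity of $r\mapsto r\log(2e/r)$ proves point 2. ∎
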